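\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ve}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{Rates of convergence for nearest neighbor estimators with the best choice of the metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ take values in a convex body in $\mathbb R^d$. Suppose that the regression function is $(p,C)$-smooth with $p>1$, that its gradient and the conditional variance are bounded, and that the data are independent and identically distributed. For the uniform distribution on a cube, the Euclidean $k$ nearest neighbor estimator achieves the optimal expected $L_2$ error $n^{-2p/(2p+d)}$ only up to $p=1.5$. We ask whether this limit is due to the estimator or to the Euclidean distance. If the density of $X$ is bounded away from zero and infinity on the body, we prove that some fixed metric inducing the usual topology achieves the rate if and only if $p\le\min\{2,1+d/2\}$. For an arbitrary density such a metric exists when $p\le2$ and $2p<d$, and it need not exist when $2p>d$. These metrics depend on the distribution of $X$. For positive Lipschitz densities on the cube, one explicit metric, given by an arcsine transformation of the coordinates, works whenever $p\le2$ and $p<d$.
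\end{abstract}

\section{Introduction}

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior, and let $(X,Y)$ be a random vector in $K\times\mathbb R$. The law $\mu$ of $X$ is called the design and is always assumed to have a density $f$. We estimate $m(x)={\bf E}(Y|X=x)$ from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. The error of an estimator $m_n$ is ${\bf E}\int(m_n-m)^2d\mu$.

Call a metric $\rho$ on $K$ \emph{admissible} if it induces the usual topology. Given $x$, order the data by increasing $\rho(x,X_i)$, breaking ties by the index, and let $Y_{1,x},\dots,Y_{n,x}$ be the responses in this order. The $k$-NN estimator with metric $\rho$ is
\[m_n(x)=\frac1k\sum_{i=1}^kY_{i,x}.\]
The weights are equal, and $k$ is the same for all $x$.

Write $p=q+r$ with $q$ an integer and $0<r\le1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if each partial derivative of order $q$ exists and is $r$-H\"older with constant $C$. Smoothness always refers to the Euclidean norm, whatever $\rho$ is. For $p>1$ and $C,L,\sigma>0$, let $\mathcal D_\mu(p,C,L,\sigma)$ consist of the distributions such that:

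\smallskip
(I) $X$ has law $\mu$;

(II) ${\bf Var}(Y|X=x)\le\sigma^2$;

(III) $m$ is $(p,C)$-smooth;

(IV) $\|\nabla m\|\le L$ on $K$.

\smallskip\noindent
Let $R_n(\rho,k)$ be the supremum of the error of the $k$-NN estimator over this class. Without (IV) the class would contain linear functions of every slope, and the supremum would be infinite. Ayano (2011) uses such a bound $L$ in the proof of his theorem, and we read that theorem with (IV) included.

When $f$ is bounded away from zero and infinity, no estimator improves on the order $n^{-2p/(2p+d)}$ (Stone, 1982). For the uniform design on $[0,1]^d$ and the Euclidean metric, Ayano showed that $k$-NN achieves this rate for $1<p\le1.5$. It fails to do so for $p>1.5$ (Gy\"orfi et al., 2002, p.~96). The number $1.5$ comes from the boundary. With $h=(k/n)^{1/d}$, the neighborhoods in a layer of width $h$ are off center by about $h$, which adds $h^3$ to the error.

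That computation concerns round neighborhoods, while the estimator makes sense for any metric. So we ask: \emph{how much smoothness can $k$-NN exploit if the metric is chosen well, once and for all?} For densities bounded away from zero and infinity the answer is $p=1.5$ when $d=1$ and $p=2$ when $d\ge2$. It depends neither on the shape of $K$ nor on any smoothness of $f$.

We use the following notation. $\|\cdot\|$ is the Euclidean norm, $x^{(s)}$ is the $s$-th coordinate, $B(z,r)$ is a closed Euclidean ball, and $B=B(0,1)$. Lebesgue measure is $\vol$. We write $\nu(g)=\int g\,d\nu$ and $\langle g\rangle_A=\mu(A)^{-1}\int_Ag(y)\,d\mu(y)$. For $G\subset K\times K$, put $G[x]=\{y:(x,y)\in G\}$. The constants in $\lesssim,\gtrsim,\asymp$ may depend on $K,\mu,p,C,L,\sigma$, but not on $n,k,m,x$ or the scale parameters in the proofs.

\section{Related Work}

The closest result is Ayano's theorem. We also know of the following work.
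\begin{itemize}
\item For $p\le1$ and bounded $X$, the Euclidean estimator achieves the rate for every design when $2p<d$ (Gy\"orfi et al., 2002). Ayano points to the extension to $1<p\le1.5$ without uniformity of $X$ as the remaining problem. Theorem 3 below treats this problem, up to $p=2$, when the metric may be chosen.
\item Higher smoothness can be exploited through signed weights or a $k$ that varies with $x$, under smoothness conditions on the density (Samworth, 2012; Okuno and Shimodaira, 2020; Cannings et al., 2020). Viel et al.\ (2025) study boundary bias for Euclidean nearest neighbor matching.
\item Short and Fukunaga (1981) and Noh et al.\ (2010, 2017) choose local metrics to reduce a leading error term. Chaudhuri and Dasgupta (2014) and Gy\"orfi et al.\ (2026) give rates in a metric space, with the metric given and smoothness defined through it.
\item Transformations and kernels of varying shape are classical remedies for boundary bias in density estimation (Marron and Ruppert, 1994; Chen, 1999), and Theorem 1 is in this tradition. Hall and Park (2002) translate the kernel, and Chaudhuri (1996) selects neighbors by their centroid. Claim 3 is related to both ideas.
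\item Selection rules of this kind need not come from a metric, since a metric is symmetric. Baron and Darling (2019) describe this constraint for finite sets. Overcoming it is the main work in Theorems 2 and 3.
\item We use Macbeath regions from convex geometry. Claim 4(iii) is an integrated form of the volume-sensitive bound of Arya et al.\ (2019, Theorem 4.2), and it uses their idea of passing to polar bodies.
\end{itemize}
We have not found an earlier determination of the best rate over metrics. Table 1 compares the results. In it, $p^*=\min\{2,1+d/2\}$.

\begin{center}
Table 1: the rate $n^{-2p/(2p+d)}$ for $k$-NN estimators, $p>1$

\smallskip
\begin{tabular}{llcc}\hline
design & metric & achievable & unachievable\\ \hline
uniform on cube (known) & Euclidean & $p\le1.5$ & $p>1.5$\\
Lipschitz $f>0$ on cube & arcsine & $p\le2,\ p<d$ & $p>p^*$\\
$0<a\le f\le b$ on $K$ & best & $p\le p^*$ & $p>p^*$\\
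worst density on cube & best & $p\le2,\ p<d/2$ & $p>\min\{2,d/2\}$\\ \hline
\end{tabular}
\end{center}

\section{Main Result}

We begin with an explicit metric. It takes the range of Ayano's theorem to $p<2$ in the plane and to $p\le2$ in higher dimensions.

\head{Theorem 1}
Let $K=[0,1]^d$, let $f$ be positive and Lipschitz on $K$, and put
\[\rho(x,y)^2=\sum_{s=1}^d\Big(\arcsin\sqrt{x^{(s)}}-\arcsin\sqrt{y^{(s)}}\Big)^2.\]
If $1<p\le2$, $p<d$ and $k=\lfloor n^{2p/(2p+d)}\rfloor$, then $R_n(\rho,k)\lesssim n^{-2p/(2p+d)}$.

\medskip
The main theorem determines the exact limit.

\head{Theorem 2}
Let $K$ be any convex body, let $0<a\le f\le b<\infty$ on $K$, and put $p^*=\min\{2,1+d/2\}$.

(a) There is an admissible metric $\rho$, depending only on $K$ and $\mu$, such that for every $1<p\le p^*$ some $k_n\asymp n^{2p/(2p+d)}$ gives
\begin{equation}\label{rate}
R_n(\rho,k_n)\lesssim n^{-2p/(2p+d)}.
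\end{equation}

(b) If $p>p^*$, then $R_n(\rho,k)\gtrsim n^{-2p^*/(2p^*+d)}$ for every admissible $\rho$ and every $k$.

(c) If $\rho$ is bi-Lipschitz equivalent to the Euclidean metric and $p>1$, then $R_n(\rho,k)\gtrsim n^{-3/(3+d)}$ for every $k$, with a constant depending on $\rho$.

\medskip
By (c), no norm gets past $1.5$. In higher dimensions all assumptions on the density can be removed.

\head{Theorem 3}
(a) Let $f$ be any probability density vanishing outside $K$. There is an admissible metric $\rho$, depending only on $K$ and $\mu$, such that for every $1<p\le2$ with $2p<d$ some $k_n\asymp n^{2p/(2p+d)}$ gives (\ref{rate}).

(b) There is a bounded density on $[0,1]^d$ for which, whenever $p>1$, every admissible $\rho$ and every $k$ give $R_n(\rho,k)\gtrsim n^{-1/2}(\log2n)^{-5/2}$. In particular (\ref{rate}) fails if $2p>d$.

\medskip
Theorems 2(a) and 3(a) are existence results. Their metrics are irregular and are built from $\mu$, so we do not propose them for computation. Theorem 3 leaves open the two borderline cases $(d,p)=(3,1.5)$ and $(4,2)$.

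\section{Proof of Theorems}

\subsection{Reduction to balls of given mass}

For $x\in K$ and $0<u\le1$, let $\nu_{x,u}$ be the normalized $\rho$-ball of mass $u$ about $x$. Precisely, it is the probability measure whose $\mu$-density, for a suitable $t$, equals $1/u$ where $\rho(x,\cdot)<t$, equals $0$ where $\rho(x,\cdot)>t$, and is a constant in $[0,1/u]$ where $\rho(x,\cdot)=t$. Put
\[\beta(u)=\sup_m\int\big(\nu_{x,u}(m)-m(x)\big)^2d\mu(x),\]
where $m$ ranges over the functions satisfying (III) and (IV).

\head{Claim 1}
If $1/n\le u\le1$ and $k=\lceil nu\rceil$, then $R_n(\rho,k)\asymp1/k+\beta(u)$, with constants independent of $\rho$.

(See Appendix A for the proof.)

\medskip
To obtain (\ref{rate}) it therefore suffices to show
\begin{equation}\label{goal}
\beta(u)\lesssim u^{2p/d}
\end{equation}
along one geometric sequence of $u$ tending to zero, and to take a term $u\asymp n^{-d/(2p+d)}$.

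Define the cost of a set $A$ as a neighborhood of $x$ by
\[e(x,A)=\|\langle y-x\rangle_A\|+\langle\|y-x\|^2\rangle_A.\]
For $1<p\le2$, Taylor's formula, Jensen's inequality and the boundedness of $e$ give
\begin{equation}\label{taylor}
|\langle m\rangle_A-m(x)|\lesssim\|\langle y-x\rangle_A\|+\langle\|y-x\|^p\rangle_A\lesssim e(x,A)^{p/2}.
\end{equation}
Let $\Gamma$ be a closed $\rho$-ball about $x$. One of the measures $u\nu_{x,u}$ and $\mu|_\Gamma$ dominates the other, so their difference has total variation $|\mu(\Gamma)-u|$. Hence, for every Borel set $N\subset K$,
\begin{equation}\label{compare}
|\nu_{x,u}(m)-m(x)|\lesssim\frac1u\Big|\int_N(m-m(x))d\mu\Big|
+\min\Big\{1,\frac{\mu(\Gamma\triangle N)+|\mu(N)-u|}{u}\Big\}.
\end{equation}

\subsection{Proof of Theorem 1}

Spheres of $\rho$ are null sets. So $\nu_{x,u}$ is $\mu$ conditioned on a $\rho$-ball $A$ of some radius $r\le\pi\sqrt d/2$. We have $A\subset B(x,r)$.

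Write $x^{(s)}=\sin^2\theta$. Each nonempty slice of $A$ parallel to the $s$-th axis is the image under $\sin^2$ of $[\theta-\alpha,\theta+\alpha]\cap[0,\pi/2]$ for some $\alpha\le r$. Now
\[\sin^2(\theta+\alpha)+\sin^2(\theta-\alpha)-2\sin^2\theta=2\cos2\theta\,\sin^2\alpha,\]
and cutting at $0$ or $\pi/2$ changes the value of $\sin^2$ at an endpoint by at most $\alpha^2$. So the midpoint of every slice is within $2r^2$ of $x^{(s)}$, and $\|\int_A(y-x)dy\|\lesssim r^2\vol(A)$. Since $f(y)=f(x)+O(r)$ on $A$ and $f$ is bounded below, $e(x,A)\lesssim r^2$.

The ball $A$ contains the box obtained by taking $\alpha=r/\sqrt d$ in every coordinate. If $\theta\le\pi/4$, its $s$-th side has length at least
\[\int_\theta^{\theta+\alpha/4}\sin2\phi\,d\phi\gtrsim r\sin2\theta=2r\sqrt{x^{(s)}(1-x^{(s)})},\]
and the case $\theta\ge\pi/4$ is symmetric. As $\mu(A)=u$, we get
\[r^{2p}\lesssim u^{2p/d}\prod_{s=1}^d\{x^{(s)}(1-x^{(s)})\}^{-p/d}.\]
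The product is integrable because $p<d$. By (\ref{taylor}), (\ref{goal}) holds for all $u$. Apply Claim 1 with $u=k/n$. \hfill$\square$

\subsection{Two tools}

The first tool takes care of continuity and of the triangle inequality. What remains is to construct nested symmetric relations.

\head{Claim 2}
Let $G_1\supset G_2\supset\cdots$ be symmetric Borel subsets of $K\times K$ with $\sup_{(x,y)\in G_l}\|x-y\|\to0$, and let $\delta_l>0$. There are an admissible metric $\rho$ and radii $t_l$ such that $(\mu\otimes\mu)(\{\rho\le t_l\}\triangle G_l)\le\delta_l$ for all $l$.

(See Appendix B for the proof.)

\medskip
The second tool centers a neighborhood by shifting a Euclidean ball.

\head{Claim 3}
Let $D\subset K$ be Borel, $0<w\le\mu(D)$ and $y_0\in K$. There are $z\in B(y_0,1)$ and $r\le1+\diam K$ such that $A=D\cap B(z,r)$ satisfies
\[\mu(A)=w,\qquad e(y_0,A)\le r^2-\|z-y_0\|^2.\]
If $\mu(D\cap\Pi)\ge w$ for every closed half-space $\Pi\ni y_0$, then also $e(y_0,A)\le\sup_{y\in D}\|y-y_0\|^2$.

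(See Appendix C for the proof.)

\medskip
When the data of Claim 3 depend measurably on a point $x$, the pairs $(z,r)$ satisfying its conclusions form a nonempty compact set with Borel graph. A Borel subset of a product of Polish spaces with nonempty compact sections contains the graph of a Borel function (Kechris, 1995, Theorem 18.18). We always make Borel choices in this way.

We also need fine partitions. Call a partition of $K$ by a dyadic grid \emph{$\delta$-fine} if, for every convex $E$, the cells meeting both $E$ and its complement have total $\mu$-mass at most $\delta$. Such partitions exist for every $\delta>0$. Indeed, these cells lie near the boundary of $E\cap K$, so their volume tends to zero with the mesh, uniformly in $E$, and $\mu$ is absolutely continuous.

\subsection{Proof of Theorem 2(a)}

For $x\in K$ and $\ve>0$ consider the symmetric convex body
\[M(x,\ve)=\{y:\|y\|^2\le\ve,\ x+y\in K+\ve B,\ x-y\in K+\ve B\}.\]
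Its volume increases continuously and strictly from $0$ to $\infty$ with $\ve$. Let $\ve_v(x)$ be the value of $\ve$ at which the volume is $v$, and put
\begin{gather*}
M_v(x)=M(x,\ve_v(x)),\qquad Q_v(x)=K\cap\big(x+\tfrac12M_v(x)\big),\\
S_v=\{(x,y)\in K\times K:y\in Q_v(x)\mbox{ or }x\in Q_v(y)\}.
\end{gather*}
These sets increase with $v$. Since $M(x,\ve)\supset\ve B$ for $\ve\le1$, we have $\ve_v\lesssim v^{1/d}$ for small $v$.

\head{Claim 4}
There is $\kappa\in(0,1/8]$ such that, for all small $v$ and all $x\in K$:

(i) $S_v[x]\subset x+M_{2^dv}(x)$;

(ii) $x'+\kappa M_v(x)\subset Q_v(x)$ for a point $x'$, Borel in $x$, with $\|x'-x\|\le\ve_v(x)$;

(iii) $\int_K\ve_v(x)^d\,dx\lesssim v^2$.

(See Appendix D for the proof.)

\medskip
We would like each $x$ to choose a centered neighborhood inside $Q_v(x)$. By symmetry, however, $x$ must also accept the points that choose it. We therefore let a small set $H$ of points choose first. The other points then choose within $H$, at a larger radius, and correct for the neighbors they have been given.

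Put $c_0=\frac a8(\kappa/2)^d$ and $c_1=2^{d+1}b+1$. Fix $0<\eta\le2^{-d}$ with $(c_1+1)\eta\le\kappa c_0/4$. Let $v$ be small and $u=c_0v$. Form $H$ by taking the fraction $\eta$ of the mass of each cell of an $\eta v$-fine partition. Then
\begin{equation}\label{hub}
|\mu(H\cap E)-\eta\mu(E)|\le\eta v\quad\mbox{for all convex }E.
\end{equation}
We enlarge $S_{\eta v}$ in two rounds. In each round certain points $x$ choose a set $A(x)$, and we add all pairs $(x,y)$ and $(y,x)$ with $y\in A(x)$.
\begin{itemize}
\item Round 1. Each $x\in H$ has $I=S_{\eta v}[x]$ and chooses in $P=K\setminus H$. For these $x$ put $\tilde v=v$. Call the resulting relation $G'$.
\item Round 2. Each $x\in K\setminus H$ has $I=G'[x]$ and chooses in $P=H$. For these $x$ put $\tilde v=v/\eta$. Call the resulting relation $G''$.
\end{itemize}
In both rounds we shall have $A(x)\subset(P\cap Q_{\tilde v}(x))\setminus I$. Consequently
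\begin{equation}\label{nest}
S_{\eta v}\subset G'\subset G''\subset S_{v/\eta}.
\end{equation}
No point is chosen in the round in which it chooses. So $N(x):=I\cup A(x)$ equals $G'[x]$ for $x\in H$, and equals $G''[x]$ for $x\notin H$.

We now make the choice. Write $M=M_{\tilde v}(x)$ and $\ve=\ve_{\tilde v}(x)$, and let $x'$ be given by Claim 4(ii) for $\tilde v$. In Round 2, $I\subset S_{\eta v}[x]\cup(H\cap S_v[x])$. Thus Claim 4(i) and (\ref{hub}) give, in both rounds,
\[I\subset x+M,\qquad\mu(I)\le c_1\eta v\le\kappa u/4.\]
Put
\[w=u-\mu(I),\qquad y_0=x'-\frac1w\int_I(y-x)d\mu(y),\qquad D=\big(P\cap(x'+\kappa M)\big)\setminus I.\]
Since $\mu(I)/w\le\kappa/2$, we have $y_0+\frac\kappa2M\subset x'+\kappa M\subset K$. A closed half-space containing $y_0$ contains at least half the volume of $y_0+\frac\kappa2M$. By (\ref{hub}), in either round its intersection with $D$ has mass at least
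\[2u-\eta v-c_1\eta v\ge u\ge w.\]
Also $\|y-y_0\|^2\le\ve$ on $D$. Claim 3 gives $A(x)\subset D$ of mass $w$ with $\|\langle y-y_0\rangle_{A(x)}\|\le\ve$. Then $\mu(N(x))=u$ and
\[\int_{N(x)}(y-x)d\mu(y)=w(x'-x)+w\langle y-y_0\rangle_{A(x)}.\]
This vector has norm at most $2u\ve$, and $N(x)\subset x+M$. Hence
\begin{equation}\label{cost}
e(x,N(x))\le3\ve_{v/\eta}(x).
\end{equation}

Carry out the construction for $v=\eta^{2j}$ and all large $j$. By (\ref{nest}) the relations form a decreasing sequence $G''_j\supset G'_j\supset G''_{j+1}\supset\cdots$, which shrinks to the diagonal. Apply Claim 2 with error $u^4$ for the two relations belonging to $u=c_0\eta^{2j}$. The metric obtained does not depend on $p$. In (\ref{compare}) take for $\Gamma$ the ball approximating $N(x)$. Since $\min\{1,t\}^2\le t$,
\[\beta(u)\lesssim\sup_m\int\big(\langle m\rangle_{N(x)}-m(x)\big)^2d\mu(x)+u^3.\]
Here $u^3\le u^{2p/d}$ because $p\le p^*$.

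If $d\ge2$, then $p\le d$. By (\ref{taylor}), (\ref{cost}), H\"older's inequality and Claim 4(iii), the integral is $\lesssim\int_K\ve_{v/\eta}^p\,dx\lesssim u^{2p/d}$.

If $d=1$, then $N(x)$ lies in an interval of length $v/\eta$ about $x$, and $\ve_{v/\eta}\lesssim u$. The first inequality of (\ref{taylor}) and Claim 4(iii) bound the integral by a constant times $\int_K\ve_{v/\eta}^2\,dx+u^{2p}\lesssim u^3+u^{2p}$. Since $p\le1.5$, (\ref{goal}) holds in this case too. \hfill$\square$

\subsection{Proof of Theorem 3(a)}

For a general density we cannot bound the mass of the points that choose $x$. Instead we give the points ranks, and each point chooses among points of higher rank. Higher rank will mean smaller radius, so that a chosen point is rarely forced to return the choice.

Put $u_j=2^{-j}$ and $\gamma=2p/d<1$.

\head{Claim 5}
There are bounded Borel functions $T_j:K\to\mathbb N$, with $j<T_j<T_{j+1}$, for which the sets
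\[F_{j,s}=\{2^sj<T_j\le2^{s+1}j\},\qquad D_{j,s}=\{T_{\lceil j/2\rceil}>2^{s+1}j\}\qquad(s=0,1,\dots)\]
have the following properties. First, $\mu(F_{j,s})\le2^{1-s}$. Second, if $s\le j-5$, then $\mu(D_{j,s})\ge2u_j$, and for every convex $E$,
\begin{equation}\label{ranks}
\mu(E\cap F_{j,s})\le32\mu(E\cap D_{j,s})+u_j,\qquad\mu(E)\le2^{s+4}\mu(E\cap D_{j,s})+u_j.
\end{equation}

(See Appendix E for the proof.)

\medskip
Call $j$ \emph{active} at $x$ if $x\in F_{j,s}$ with $s\le j-5$, and in that case put $D_j(x)=D_{j,s}$. The points at which $j$ is inactive have mass at most $64u_j$.

\head{Claim 6}
For active $j$ there are Borel choices of $z_j(x)\in B(x,1)$ and $r_j(x)\le1+\diam K$ as follows. Put $W_j=B(z_j,r_j)\cap D_j(x)$ for active $j$ and $W_j=\emptyset$ otherwise, and put $A_j(x)=W_j\setminus\bigcup_{i>j}W_i$. Then for active $j$,
\[\mu(A_j(x))=u_j,\qquad\mu(W_j)\le2u_j,\qquad e(x,A_j(x))\le e_j(x):=r_j^2-\|z_j-x\|^2.\]

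(See Appendix F for the proof.)

\medskip
For inactive $j$ put $e_j=r_j=0$. The costs are controlled by a packing bound.

\head{Claim 7}
Let $F\subset K$ be Borel and $0<w$. Let $z(x)\in B(x,1)$ and $r(x)\in[\|z(x)-x\|,1+\diam K]$ be Borel functions on $F$ with $\mu(F\cap B(z(x),r(x)))\le w$. Then
\[\int_F\big(r(x)^2-\|z(x)-x\|^2\big)^{d/2}d\mu(x)\lesssim w.\]

(See Appendix G for the proof.)

\medskip
By (\ref{ranks}), Claim 7 applies to $F_{j,s}$ with $w=65u_j$. For any Borel set $Z$, H\"older's inequality then gives
\begin{equation}\label{holder}
\int_Ze_j^p\,d\mu\lesssim u_j^\gamma\sum_{s\ge0}\min\{\mu(Z),2^{1-s}\}^{1-\gamma}\lesssim u_j^\gamma\,\mu(Z)^{(1-\gamma)/2}.
\end{equation}

To apply Claim 2 we must remove distant neighbors. We first show that $r_j\to0$ in $\mu$-measure. For $\lambda>0$ let $g_\lambda(x)$ be the least $\mu$-mass of a ball of radius $\lambda$ containing $x$. The minimum is attained, and it is positive at every Lebesgue density point of $\{f>0\}$, hence $\mu$-almost everywhere. The ball $B(z_j,r_j)$ contains $x$. So if $x\in F_{j,s}$ and $r_j(x)>\lambda$, then (\ref{ranks}) gives $g_\lambda(x)\le(2^{s+5}+1)u_j$. For fixed $s$ the mass of such $x$ tends to zero as $j\to\infty$. The bound $\mu(F_{j,s})\le2^{1-s}$ lets us sum over $s$.

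We can therefore choose $\lambda_j\to0$ so slowly that $Z_j=\{2r_j>\lambda_j\}$ has mass at most $\exp(-1/\lambda_j)$. Put
\[A_j'(x)=A_j(x)\cap B(x,\lambda_j),\qquad\tau_j(x)=1-\mu(A_j'(x))/u_j.\]
For active $j$ we have $\tau_j=0$ outside $Z_j$, and $\tau_j\le\min\{1,e_j/\lambda_j^2\}$ by Markov's inequality. By (\ref{holder}),
\begin{equation}\label{tau}
\int\tau_j^2\,d\mu\le64u_j+\lambda_j^{-2p}\int_{Z_j}e_j^p\,d\mu\lesssim u_j^\gamma.
\end{equation}

Let $G_l$ consist of all pairs $(x,y)$ and $(y,x)$ such that $y\in A_i'(x)$ and $T_i(x)\ge l$ for some $i$. Each $T_i$ is bounded and $\lambda_i\to0$, so $G_l$ shrinks to the diagonal. Let $\rho$ be given by Claim 2 with $\delta_l=4^{-l}$. It does not depend on $p$.

Fix $j$. Since $T_i(x)$ increases strictly with $i$,
\[G_{T_j(x)}[x]=N(x)\cup J(x),\qquad N(x)=\bigcup_{i\ge j}A_i'(x),\]
where $J(x)$ is the set of $y$ with $x\in A_i'(y)$ and $T_i(y)\ge T_j(x)$ for some $i$. For such $y$ and $i$ we have $x\in D_i(y)$, and therefore
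\[T_{\lceil i/2\rceil}(x)>T_i(y)\ge T_j(x).\]
This forces $i>2j$. By Fubini's theorem, $\int\mu(J(x))d\mu(x)\le\sum_{i>2j}u_i=u_j^2$. If $\Gamma(x)$ is the $\rho$-ball about $x$ of radius $t_{T_j(x)}$, it follows that
\[\int\mu(\Gamma(x)\triangle N(x))\,d\mu(x)\le u_j^2+\sum_{l>j}4^{-l}\le2u_j^2.\]
Take $u=2u_j=\sum_{i\ge j}u_i$. The sets $A_i'(x)$ are disjoint, so (\ref{taylor}) and (\ref{compare}) give
\[|\nu_{x,u}(m)-m(x)|\lesssim\sum_{i\ge j}\frac{u_i}{u}\big(e_i(x)^{p/2}+\tau_i(x)\big)+\min\Big\{1,\frac{\mu(\Gamma(x)\triangle N(x))}u\Big\}.\]
By (\ref{holder}), (\ref{tau}) and Minkowski's inequality, the sum has $L_2(\mu)$ norm $\lesssim u^{\gamma/2}$. The square of the last term has integral at most $u\le u^\gamma$. This proves (\ref{goal}). \hfill$\square$

\subsection{The lower bounds}

Take $u=k/n$ in Claim 1, and write $\Delta(x)=\int(y-x)d\nu_{x,u}(y)$. Multiples of the coordinate functions satisfy (III) and (IV), so $\beta(u)\gtrsim\int\|\Delta\|^2d\mu$. In each case below, the assertion follows by minimizing over $k$ the resulting lower bound for $1/k+\beta(k/n)$.

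\head{Proof of Theorem 2(b).}
The Lebesgue density of $\nu_{x,u}$ is at most $b/u$. If $p>2$, a small multiple of $g(y)=\|y\|^2$ also satisfies (III) and (IV), and
\[\nu_{x,u}(g)-g(x)-2x\cdot\Delta(x)=\int\|y-x\|^2d\nu_{x,u}(y)\gtrsim u^{2/d}.\]
Hence $\beta(u)\gtrsim u^{4/d}$, which settles $d\ge2$. If $d=1$, let $0$ be the left endpoint of $K$. The mean of $\nu_{x,u}$ is at least $u/(2b)$. So $\Delta(x)\ge u/(4b)$ for $x\le u/(4b)$, and $\beta(u)\gtrsim u^3$. \hfill$\square$

\head{Proof of Theorem 2(c).}
Put $h=u^{1/d}$. By convexity, $\mu(B(x,r))\gtrsim r^d$ for $x\in K$ and $r\le\diam K$. So $\nu_{x,u}$ is carried by $B(x,ch)$, with $c$ depending on $\rho$. Let $x$ be within $\eta h$ of a supporting hyperplane of $K$. If the constant $\eta$ is small, the points within $4\eta h$ of that hyperplane have $\nu_{x,u}$-mass at most $1/2$. The mean of $\nu_{x,u}$ is then at distance at least $2\eta h$ from the hyperplane, so $\|\Delta(x)\|\ge\eta h$. Such $x$ have mass $\gtrsim h$, and thus $\beta(u)\gtrsim h^3$. \hfill$\square$

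\head{Proof of Theorem 3(b).}
For $j\ge1$, spread mass $2^{-j}$ uniformly on the slab $1/(2j+1)\le x^{(1)}\le1/(2j)$ of the cube. The density is bounded. Let $j$ be the least positive integer with $j2^{3-j}\le u$. Then $2^{-j}\ge u/(16j)$ and $j\lesssim\log(2/u)$. The slabs of index at least $j$ have total mass at most $u/(4j)$. So for $x$ in slab $j$,
\[\Delta^{(1)}(x)\ge\Big(1-\frac1{4j}\Big)\frac1{2j-1}-\frac1{2j}\ge\frac1{8j^2}.\]
Hence $\beta(u)\gtrsim u/\log^5(2/u)$. \hfill$\square$

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Proof of Claim 1}

Fix $x$. The data are exchangeable, so we may break ties by independent uniform marks $\omega_i\in[0,1]$ without changing the law of $m_n(x)$. The variables
\[V_i=\mu\{\rho(x,\cdot)<\rho(x,X_i)\}+\omega_i\,\mu\{\rho(x,\cdot)=\rho(x,X_i)\}\]
are independent and uniform, and almost surely they order the data in the same way. Given $V_i\le u$, the law of $X_i$ is $\nu_{x,u}$.

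Let $U$ be the $(k+1)$-th smallest $V_i$, with $U=1$ if $k=n$. Given $U$, the $k$ selected pairs, taken in random order, are independent with $X$-marginal $\nu_{x,U}$. Therefore
\[{\bf E}(m_n(x)-m(x))^2=\frac{s(x)}k+{\bf E}\big(\nu_{x,U}(m)-m(x)\big)^2,\]
where $0\le s(x)\le\sigma^2+(L\diam K)^2$, and $s(x)\ge\sigma^2$ if equality holds in (II).

The measure $u\nu_{x,u}$ increases with $u$, so
\[|\nu_{x,U}(m)-\nu_{x,u}(m)|\le L\diam K\cdot|U-u|/u.\]
We have $|{\bf E}U-u|\le2/n$, ${\bf Var}\,U\le(k+1)/n^2$ and $nu\ge k/2$. Thus ${\bf E}(U-u)^2/u^2\le24/k$. It follows that $R_n\lesssim1/k+\beta(u)$ and $\beta(u)\lesssim R_n+1/k$. Together with $R_n\ge\sigma^2/k$, this proves the claim. \hfill$\square$

\section{Proof of Claim 2}

The diagonal $\Lambda$ is a null set for $\mu\otimes\mu$. By regularity there are symmetric sets $C_l$ compact and $O_l$ open with $\Lambda\subset C_l\subset G_l\cup\Lambda\subset O_l$, such that $O_l$ shrinks to the diagonal and
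\[(\mu\otimes\mu)(O_l\setminus C_l)\le2^{-l}\min_{i\le l}\delta_i.\]
Take continuous symmetric $g_l:K\times K\to[0,1]$ equal to $1$ on $C_l$ and to $0$ outside $O_l$. Put $\rho_0=\inf_l(1+lg_l)^{-1}$. Near a point off the diagonal only finitely many $g_l$ are nonzero, and $\rho_0\to0$ at the diagonal. So $\rho_0$ is continuous and symmetric, and it vanishes exactly on $\Lambda$. Outside $\Lambda\cup\bigcup_{i\ge l}(O_i\setminus C_i)$, a set of measure at most $\delta_l$, we have $\rho_0\le1/(1+l)$ exactly on $G_l$.

It remains to find a strictly increasing continuous $\phi$ on $[0,1]$ such that $\phi\circ\rho_0$ is a metric. By compactness,
\[\omega(t)=t+\sup\{|\rho_0(x,z)-\rho_0(y,z)|:\rho_0(x,y)\le t,\ z\in K\}\]
tends to $0$ with $t$. Choose $s_0=1$ and $0<s_{i+1}\le s_i/4$ with $\omega(s_{i+1})\le s_i$. Let $\phi(0)=0$ and $\phi(s_i)=2^{-i/2}$, interpolate linearly, and put $\phi=1$ on $[1,\infty)$. Then $\phi$ is concave, and $\phi(\omega(t))\le2\phi(t)$ for all $t$.

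Let $t=\rho_0(x,y)$ and $s=\rho_0(y,z)$, where by symmetry we may assume $t\le s$. Then $\rho_0(x,z)\le s+\omega(t)-t$, and concavity gives
\[\phi(s+\omega(t)-t)-\phi(s)\le\phi(\omega(t))-\phi(t)\le\phi(t).\]
So $\rho=\phi\circ\rho_0$ is a metric. It is continuous on the compact set $K\times K$, hence admissible. Take $t_l=\phi(1/(1+l))$. \hfill$\square$

\section{Proof of Claim 3}

Translate so that $y_0=0$. For $z\in\mathbb R^d$ put
\[\psi(z)=\min\{\langle\|y\|^2-2z\cdot y\rangle_A:A\subset D,\ \mu(A)=w\}.\]
Since $\mu$ has a density, the minimizer is unique up to null sets. It is $A_z=D\cap B(z,r)$, where $r$ is the least radius giving mass $w$. Its centroid $c(z)$ depends continuously on $z$. The inequality $\psi(z')\le\psi(z)-2(z'-z)\cdot c(z)$, together with the one obtained by exchanging $z$ and $z'$, shows that $\nabla\psi=-2c$.

Let $z$ maximize $\psi$ on $B$. Then $z\cdot\nabla\psi(z)=\|\nabla\psi(z)\|$, so
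\[e(0,A_z)\le\langle\|y\|^2\rangle_{A_z}+2\|c(z)\|=\psi(z)=\langle\|y-z\|^2\rangle_{A_z}-\|z\|^2\le r^2-\|z\|^2.\]
Under the half-space condition there is a competitor $A\subset D\cap\{y:z\cdot y\ge0\}$. It shows that $\psi(z)\le\sup_D\|y\|^2$. \hfill$\square$

\section{Proof of Claim 4}

Write $\ve=\ve_v(x)\le1$ and $M=M_v(x)$.

(i) Since $Q_v(x)\subset x+M$, it suffices to show that $y\in Q_v(x)$ implies $x-y\in M_{2^dv}(y)$. As $y-x\in\frac12M$, we have $y\pm\frac12M\subset x+M$, and hence $\frac12M\subset M(y,\ve)$. In particular $x-y\in M(y,\ve)$. Also $3x-2y\in K+\ve B$ and $x=\frac13(3x-2y)+\frac23y$, so convexity gives $\frac23M(y,\ve)\subset M$. Thus $\vol M(y,\ve)\le2^dv$, and $M(y,\ve)\subset M_{2^dv}(y)$.

(ii) Translate so that $a_0B\subset K\subset b_0B$, and put $\kappa=a_0/(8b_0)$. By convexity,
\[x+2\kappa M\subset K+2\kappa\ve B\subset\big(1+\ve/(4b_0)\big)K.\]
Let $t=(1+\ve/(4b_0))^{-1}$, which is at least $1/2$ for small $v$, and let $x'=tx$. Then $x'+\kappa M\subset K$ and $\|x'-x\|\le\ve/4$. Since $\ve B\subset M$, we also have $x'+\kappa M\subset x+\frac12M$.

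(iii) We use two standard facts. A convex body $P$ with centroid $g$ satisfies $-(P-g)\subset d(P-g)$. A symmetric convex body and its polar satisfy $\vol(M)\vol(M^\circ)\gtrsim1$, by John's theorem.

Let $W=K+\ve B-x$ and
\[P=\{\xi:2\xi\cdot y-\|y\|^2\le\ve\mbox{ for all }y\in W\}.\]
This convex set contains $\sqrt\ve B$ and $\frac\ve2W^\circ$. It lies in $B$, because $W\supset\ve B$. Since $M=\sqrt\ve B\cap W\cap(-W)$, the polar $M^\circ$ is the convex hull of $\ve^{-1/2}B$, $W^\circ$ and $-W^\circ$. So, with $g$ the centroid of $P$,
\begin{equation}\label{polar}
\tfrac\ve2M^\circ\subset P-P\subset(d+1)(P-g).
\end{equation}
Hence $P'=\frac12(g+P)$ has volume $\gtrsim\ve^d/v$.

Let $\xi\in P'$ and $x+y\in K\cap B(x+\xi,\|\xi\|)$. The affine function $\ell(\zeta)=\ve+\|y\|^2-2\zeta\cdot y$ is nonnegative on $P$, and $\ell(\xi)\le\ve$. Therefore $\ell(g)\le2\ve$. The centroid property then gives $0\le\ell\le c\ve$ on $P$, where $c=2(d+1)$. By (\ref{polar}), $\zeta\cdot y\le c$ for all $\zeta\in M^\circ$, that is, $y\in cM$. We conclude that for each $z\in x+P'$ the pair $(x,z)$ belongs to
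\[\Omega=\{(x,z)\in K\times(K+B):\vol(K\cap B(z,\|z-x\|))\le c^dv\}.\]

For fixed $z$, the set of $x$ with $(x,z)\in\Omega$ is compact. It lies in the ball about $z$ through its farthest point, so its volume is at most $c^dv$. By Fubini's theorem,
\[\int_K\frac{\ve_v(x)^d}v\,dx\lesssim\vol(\Omega)\le c^dv\vol(K+B).\]
This proves (iii). \hfill$\square$

\section{Proof of Claim 5}

Take nested $u_j$-fine partitions $\mathcal P_j$, and put $n_i=2^{8i}$. Since $\mu$ has no atoms, we can successively choose Borel functions $\xi_i:K\to\{1,\dots,n_i\}$ such that $\mu\{\xi_i\ge l\}=1/l$ for $1\le l\le n_i$, and such that under $\mu$ the function $\xi_i$ is independent of $(\mathcal P_{n_i},\xi_1,\dots,\xi_{i-1})$. Put
\[T_j=j+\max_{i\le j}\xi_i.\]

Let $Q$ be a cell of $\mathcal P_j$ of positive mass, and let $s\ge1$. On $F_{j,s}$ some $\xi_i$ with $i\le j$ exceeds $(2^s-1)j\ge j$. This requires $n_i>j$, and such a $\xi_i$ is independent of $Q$. A union bound gives $\mu(F_{j,s}|Q)\le2^{1-s}$. The same bound is trivial for $s=0$.

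Now let $s\le j-5$ and $l=2^{s+1}j$. There are at least $j/4$ indices $i$ with $j/4\le i\le\lceil j/2\rceil$. For each of them $n_i\ge4^j\ge l\ge j$. These $\xi_i$ are independent of one another and of $Q$, so
\[\mu(D_{j,s}|Q)\ge1-(1-1/l)^{j/4}\ge1-\exp(-2^{-s-3})\ge2^{-s-4}\ge2u_j.\]
To obtain (\ref{ranks}), sum over the cells contained in $E$. The other cells meeting $E$ have total mass at most $u_j$. \hfill$\square$

\section{Proof of Claim 6}

Fix $x$ and an integer $J$. Put $W_i=\emptyset$ for $i>J$, and choose $(z_j,r_j)$ for the active $j\le J$ in decreasing order. At step $j$, the set $\bigcup_{i>j}W_i=\bigcup_{i>j}A_i$ has mass at most $u_j$. So its complement in $D_j(x)$ has mass at least $u_j$. Apply Claim 3 to this complement, with $w=u_j$ and $y_0=x$. This gives the three required properties for $j\le J$.

The parameters range over a product of compact sets, so we may let $J\to\infty$ along a convergent subsequence. Spheres are null sets, so each $W_i$ converges in measure. The bounds $\mu(W_i)\le2u_i$ control the tails, so each $A_j$ converges in measure too. The three properties pass to the limit. The same argument shows that the set of parameter sequences having these properties is compact. Its graph is Borel, and the selection theorem quoted after Claim 3 applies. \hfill$\square$

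\section{Proof of Claim 7}

We pack balls in the variable $x+z$. This is Minty's (1962) parametrization, and the idea is akin to Dudley's (1974) approximation of convex bodies.

Write $e=r^2-\|z-x\|^2$. Suppose that $x,x'\in F$ and that neither point lies in the ball of the other. Then
\[\|x'-z\|^2>\|x-z\|^2+e,\qquad\|x-z'\|^2>\|x'-z'\|^2+e'.\]
Adding these gives $2(x-x')\cdot(z-z')>e+e'$. Consequently
\[\|(x+z)-(x'+z')\|^2\ge4(x-x')\cdot(z-z')>(\sqrt e+\sqrt{e'})^2,\]
so the balls $B(x+z,\sqrt e)$ and $B(x'+z',\sqrt{e'})$ are disjoint.

Draw $N=\lceil1/(2w)\rceil$ independent points from $\mu$. Keep a point $x$ if $x\in F$ and $B(z(x),r(x))$ contains no other drawn point of $F$. Given its position in $F$, a point is kept with probability at least $1-(N-1)w\ge1/2$. The balls $B(x+z,\sqrt e)$ of the kept points are disjoint and lie in a fixed bounded set. So the sum of $e^{d/2}$ over the kept points is $\lesssim1$. Taking expectations gives $\frac N2\int_Fe^{d/2}d\mu\lesssim1$. \hfill$\square$

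\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

Ayano, T. (2011). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.

Baron, J. D. and Darling, R. W. R. (2019). K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48, 1789--1814.

Chaudhuri, B. B. (1996). A new definition of neighborhood of a point in multi-dimensional space. \emph{Pattern Recognition Letters} 17, 11--17.

Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.

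Chen, S. X. (1999). Beta kernel estimators for density functions. \emph{Comput. Statist. Data Anal.} 31, 131--145.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 227--236.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Gy\"orfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Hall, P. and Park, B. U. (2002). New methods for bias correction at endpoints and boundaries. \emph{Ann. Statist.} 30, 1460--1479.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Marron, J. S. and Ruppert, D. (1994). Transformations to reduce boundary bias in kernel density estimation. \emph{J. Roy. Statist. Soc. B} 56, 653--671.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.

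Noh, Y.-K., Zhang, B.-T. and Lee, D. D. (2010). Generative local metric learning for nearest neighbor classification. \emph{NIPS} 23.

Noh, Y.-K., Sugiyama, M., Kim, K.-E., Park, F. C. and Lee, D. D. (2017). Generative local metric learning for kernel regression. \emph{NIPS} 30.

Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. arXiv:2002.03054.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40, 2733--2763.

Short, R. D. and Fukunaga, K. (1981). The optimal distance measure for nearest neighbor classification. \emph{IEEE Trans. Inform. Theory} 27, 622--627.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
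\par}

\end{document}
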